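# An Elementary Proof of Exact Recovery in Metric Clustering From Triplet Comparisons

Claude

*Autonomous unpublished manuscript*

***Abstract*—People who judge similarity by different metrics can be clustered from their answers to triplet queries. For two clusters, Tatli and Vinayak showed that a nuclear norm regularized program recovers the noiseless user-triplet matrix whenever the regularizer lies between explicit noise and signal thresholds. Their proof rests on the sharp Füredi–Komlós–Vu bound for the norm of a random symmetric matrix. We give a short, self-contained proof that uses no theorem of random matrix theory. Its only concentration inequality is Hoeffding's inequality for scalar sums. The proof covers the whole range of regularizers and all cluster sizes, and it gives the same exponential form of the error probability, with explicit constants.**

***Index Terms*—metric clustering, exact recovery, nuclear norm, spectral norm, moment comparison**

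## I. Introduction

A triplet query asks a person which of two items is closer to a third. Answers to such queries are widely used to learn a Mahalanobis metric [1], [2]. When a population contains subgroups with different metrics, the subgroups have to be identified first. Tatli and Vinayak [3] treat this task as the recovery of a low-rank sign matrix from noisy and incomplete entries, using a convex program from the biclustering literature [4], [5]. Their main result [3, Theorem III.1] gives an interval of regularizers for which recovery is exact.

The proof in [3] combines the subdifferential of the nuclear norm, a formula for the polar factor of the true matrix, entrywise estimates, and a bound on the spectral norm of the noise. The last ingredient carries the difficulty. For an $m\times t$ noise matrix with entries of variance $\sigma^2$, one needs the bound $(2+o(1))\sigma\sqrt{m+t}$ with exponentially small failure probability. The matrix Bernstein inequality loses a logarithmic factor here, and a plain net argument loses the factor $\sigma$. In [3], the noise is embedded in a symmetric matrix and Vu's theorem [6] is applied. That theorem refines the enumeration of closed walks by Füredi and Komlós [7]. The usual route from it to an exponential tail also requires Talagrand's inequality [8].

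**Our Contributions.** We prove the main theorem of [3] without these tools. The constant $2$ is sharp for symmetric matrices, but the natural scale for a rectangular matrix is $\sigma(\sqrt m+\sqrt t)\le\sqrt2\,\sigma\sqrt{m+t}$. If the matrix is kept rectangular, a lossy argument is therefore enough. (1) *Noise*: We compare the noise, term by term, with a small matrix of two-valued entries whose moments are the Fibonacci numbers. One application of Hoeffding's inequality bounds this matrix, and the exponential tail follows from Markov's inequality. (2) *Optimality*: We write down a dual certificate and check it using one $2\times2$ reflection and the duality of the spectral and nuclear norms.

The certificate is the one underlying the analyses in [3], [4], and only its verification is shortened. Comparison of trace moments with a smaller matrix is due to Bandeira and van Handel [9]. Latała, van Handel and Youssef [10, Section 4.3] extended it to asymmetric distributions by means of a skewed two-valued variable. Those papers then import a sharp estimate for the smaller matrix, which in [9] comes from Slepian's lemma and Gaussian concentration. We instead take moments of a bilinear form at random vectors, a method developed for tensors by Dartois and McKenna [11]. Our observation is that these two elementary steps together stay below the threshold of [3].

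Section II sets up the model, Section III states the theorem, and Section IV contains the complete proof.

## II. Metric Clustering as Recovery of a Sign Matrix

### A. Problem Setting and Assumptions

We use the model of [3]. There are $m=m_1+m_2$ users in two clusters of sizes $m_1$ and $m_2$, and a set $\mathcal T$ of $t=|\mathcal T|$ triplets. The noiseless answers form a matrix $\mathbf L^*\in\{-1,1\}^{m\times t}$. Users in one cluster share a metric, so their rows are equal. The two clusters agree on $t_1$ triplets (matched) and disagree on the other $t_2$ (mismatched).

The observation matrix $\mathbf A$ has independent entries, generated as follows.

**A1.** (*Partial observations*) An entry is observed with probability $r\in(0,1]$ and is set to $0$ otherwise.

**A2.** (*Noisy answers*) An observed entry equals $-\mathbf L^*_{ij}$ with probability $q\in[0,1/2)$ and $\mathbf L^*_{ij}$ otherwise.

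### B. Optimization Approach

The estimate of $\mathbf L^*$ is obtained from

$$
\underset{\mathbf L\in[-1,1]^{m\times t}}{\text{minimize}}\quad \lambda\|\mathbf L\|_*-\langle\mathbf A,\mathbf L\rangle, \tag{1}
$$

where $\|\cdot\|_*$ is the nuclear norm. We say that (1) *recovers* $\mathbf L^*$ if $\mathbf L^*$ is its unique minimizer.

### C. Key Quantities and Notation

Let $m_0\le\mathcal M_0$ be the numbers $m_1,m_2$ in increasing order, and let $\tau_0\le\mathcal T_0$ be the numbers $t_1,t_2$ in increasing order. Put

$$
n=m+t,\qquad \rho=r(1-2q),\qquad \sigma^2=r-\rho^2,\qquad \omega=\sqrt{mt+4\sqrt{m_1m_2t_1t_2}}.
$$

The noise $\mathbf Z=\mathbf A-\rho\mathbf L^*$ has independent centered entries of variance $\sigma^2\le1$. Each entry lies in an interval of length $2$ and has absolute value at most $2$. The two thresholds of [3] are the following.

- The signal threshold:
$$\Delta=\rho\,\omega\,\frac{\sqrt{m_0\tau_0}}{\sqrt{m_0\tau_0}+\sqrt{\mathcal M_0\mathcal T_0}}.$$
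- The noise threshold:
$$\Sigma_{\rm succ}=2\sigma\sqrt n=2\sqrt{nr\bigl(1-r+4rq(1-q)\bigr)}.$$

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_\infty$ for the largest absolute value of an entry, and $|\cdot|$ for the Euclidean norm.

## III. Main Result

**Theorem III.1 (Condition for success).** *Assume A1 and A2, and let $\epsilon>0$. Set $c_1=5$ and $c_2=\min\{\epsilon^2\rho^2/18,\ \sigma^2/32000\}$, omitting the second term if $\sigma=0$. With probability at least $1-c_1m|\mathcal T|\exp(-c_2\min\{m_0,\tau_0\})$, the program (1) recovers $\mathbf L^*$ for every $\lambda$ such that*

$$
\Sigma_{\rm succ}\le\lambda\le(1-\epsilon)\Delta. \tag{2}
$$

This contains [3, Theorem III.1], where the range is $(1+\epsilon)\Sigma_{\rm succ}\le\lambda\le(1-\epsilon)\Delta$.

**Remark 1.** *As in the proof in [3], $c_2$ depends on $\epsilon,r,q$ and not on the dimensions. Dependence on the noise parameters is unavoidable. Take $m_1=m_2=t_1=t_2=\ell$, $r=1$, $q=1/(4\ell^2)$ and $\epsilon=\lambda=1/2$. For large $\ell$, this $\lambda$ lies in both ranges. With probability at least $1-1/e$ some answer is flipped, and flipping the same entry of $\mathbf L^*$ changes the objective by at most $2\lambda-2<0$.*

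## IV. Proofs

We use the following inequality twice.

**Hoeffding's Inequality [12].** If $S$ is a sum of independent centered random variables lying in intervals of lengths $\ell_i$, then for $x>0$,

$$
\mathbb P(|S|\ge x)\le2\exp\Bigl(-2x^2\Big/\sum_i\ell_i^2\Bigr). \tag{3}
$$

The spectral norm of the noise enters through the next lemma, which is proved in Section IV-B.

**Lemma 1.** *If $\sigma>0$, then $\mathbb P(\|\mathbf Z\|\ge2\sigma\sqrt n)\le n\exp(-\sigma^2n/32000)$.*

### A. Proof of Theorem III.1 (Success)

We may assume $m_0,\tau_0\ge1$, since otherwise the probability bound is vacuous. Negating a column of $\mathbf A$, $\mathbf L$ and $\mathbf L^*$ preserves the model and the program. We may therefore also assume that the rows of $\mathbf L^*$ in the first cluster consist of ones.

*The signal.* Let the columns of $\mathbf U\in\mathbb R^{m\times2}$ be the indicator vectors of the two clusters, scaled to unit length. Define $\mathbf V\in\mathbb R^{t\times2}$ in the same way from the matched and mismatched triplets. With $\mu_{ab}=\sqrt{m_at_b}$, $\alpha=\mu_{11}+\mu_{22}$ and $\beta=\mu_{12}+\mu_{21}$, put

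$$
\mathbf B=\begin{pmatrix}\mu_{11}&\mu_{12}\\ \mu_{21}&-\mu_{22}\end{pmatrix},\qquad
\mathbf R=\frac1\omega\begin{pmatrix}\alpha&\beta\\ \beta&-\alpha\end{pmatrix},\qquad
\mathbf F=\mathbf U\mathbf R\mathbf V^T.
$$

Then $\mathbf L^*=\mathbf U\mathbf B\mathbf V^T$, so

$$
\|\mathbf L^*\|_*^2=\operatorname{tr}(\mathbf B\mathbf B^T)+2|\det\mathbf B|=\alpha^2+\beta^2=\omega^2.
$$

In particular, $\mathbf R$ is orthogonal and $\langle\mathbf R,\mathbf B\rangle=\omega$. The entries of $\mathbf F$ in block $(a,b)$ have absolute value $(1+\mu_{3-a,3-b}/\mu_{ab})/\omega$. Hence

$$
\|\mathbf F\|=1,\qquad \langle\mathbf F,\mathbf L^*\rangle=\|\mathbf L^*\|_*,\qquad \|\mathbf F\|_\infty\le\rho/\Delta. \tag{4}
$$

*The noise.* The orthogonal projections $\mathbf P=\mathbf U\mathbf U^T$ and $\mathbf Q=\mathbf V\mathbf V^T$ average within groups of rows and columns. Every entry of $\mathbf P\mathbf Z$ or $\mathbf Z\mathbf Q$ is one of $2n$ averages, each of at least $\min\{m_0,\tau_0\}$ entries of $\mathbf Z$. By (3) and Lemma 1,

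$$
\|\mathbf P\mathbf Z\|_\infty<\frac{\epsilon\rho}3,\qquad
\|\mathbf Z\mathbf Q\|_\infty<\frac{\epsilon\rho}3,\qquad
\|\mathbf Z\|\le\Sigma_{\rm succ} \tag{5}
$$

hold except with probability at most

$$
4n\,e^{-\epsilon^2\rho^2\min\{m_0,\tau_0\}/18}+n\,e^{-\sigma^2n/32000}\le5mt\,e^{-c_2\min\{m_0,\tau_0\}}.
$$

Here $n\le mt$ because $m,t\ge2$. If $\sigma=0$, then $\mathbf Z=0$ and (5) always holds.

*The certificate.* Assume (2) and (5), and define

$$
\mathbf W=\lambda\mathbf F+(\mathbf I-\mathbf P)\mathbf Z(\mathbf I-\mathbf Q).
$$

The two terms have orthogonal row spaces and orthogonal column spaces, and each has norm at most $\lambda$. Thus $\|\mathbf W\|\le\lambda$. The second term is orthogonal to $\mathbf L^*$, so (4) gives $\langle\mathbf W,\mathbf L^*\rangle=\lambda\|\mathbf L^*\|_*$. Since averaging does not increase $\|\cdot\|_\infty$,

$$
\|\mathbf A-\mathbf W-\rho\mathbf L^*\|_\infty
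=\|\mathbf P\mathbf Z+\mathbf Z\mathbf Q-\mathbf P\mathbf Z\mathbf Q-\lambda\mathbf F\|_\infty
<\epsilon\rho+(1-\epsilon)\rho=\rho.
$$

Every entry of $\mathbf A-\mathbf W$ is therefore nonzero and has the sign of the corresponding entry of $\mathbf L^*$. For feasible $\mathbf L$, the bound $\langle\mathbf W,\mathbf L\rangle\le\|\mathbf W\|\,\|\mathbf L\|_*$ yields

$$
\lambda\|\mathbf L\|_*-\langle\mathbf A,\mathbf L\rangle\ \ge\ -\langle\mathbf A-\mathbf W,\mathbf L\rangle\ \ge\ -\sum_{i,j}|\mathbf A_{ij}-\mathbf W_{ij}|.
$$

Both inequalities are equalities at $\mathbf L^*$, and the second is strict at every other feasible point. So $\mathbf L^*$ is the unique minimizer. ∎

### B. Proof of the Noise Bound

Let $\xi$ be the centered random variable taking the two values $(1\pm\sqrt5)/2$. It lies in an interval of length $\sqrt5$. Since $\xi^2=\xi+1$, its moments of orders $2,3,4,5,\dots$ are $1,1,2,3,\dots$, so

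$$
\mathbb E\xi=0,\qquad \mathbb E\xi^d\ge1\quad\text{for all integers } d\ge2. \tag{6}
$$

**Lemma 2.** *Let $\mathbf G$ be an $M\times N$ matrix of independent copies of $\xi$, and let $p$ be an integer with $M+N\le2p$. Then $\mathbb E\|\mathbf G\|^{2p}\le2p\,(15p/2)^p$.*

*Proof:* Let $g\in\mathbb R^M$ and $h\in\mathbb R^N$ be standard Gaussian vectors, independent of each other and of $\mathbf G$. Let $\gamma=1\cdot3\cdots(2p-1)$ be the $2p$-th moment of a standard Gaussian variable. For fixed $\mathbf G$, choose a unit vector $v$ with $|\mathbf Gv|=\|\mathbf G\|$. Then

$$
\mathbb E_{g,h}(g^T\mathbf Gh)^{2p}=\gamma\,\mathbb E_g|\mathbf G^Tg|^{2p}\ge\gamma\,\mathbb E_g(g^T\mathbf Gv)^{2p}=\gamma^2\|\mathbf G\|^{2p}.
$$

For fixed nonzero $g,h$, inequality (3) gives $\mathbb P\bigl((g^T\mathbf Gh)^2\ge y\bigr)\le2\exp\bigl(-2y/(5|g|^2|h|^2)\bigr)$. Integrating against $py^{p-1}dy$,

$$
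\mathbb E_{\mathbf G}(g^T\mathbf Gh)^{2p}\le2\,p!\,(5/2)^p\,|g|^{2p}|h|^{2p}.
$$

The chi-square moments are $\mathbb E|g|^{2p}=\prod_{i=0}^{p-1}(M+2i)$, and likewise for $h$. Also $(M+2i)(N+2i)\le(p+2i)^2$ and $\gamma^2\ge(2p-1)!=(p-1)!\prod_{i=0}^{p-1}(p+i)$. Taking expectations in the two displays, we obtain

$$
\mathbb E\|\mathbf G\|^{2p}\le2p\,(5/2)^p\prod_{i=0}^{p-1}\frac{(p+2i)^2}{p+i}.
$$

The $i$-th factor is at most $p+4i$, so the factors have arithmetic mean at most $3p$. Their product is thus at most $(3p)^p$. ∎

*Proof of Lemma 1:* The entries of $\mathbf X=\mathbf Z/2$ are bounded by $1$ in absolute value and have variance $s=\sigma^2/4\le1/4$. For an integer $k\ge1$, let $\mathbf G$ be as in Lemma 2 with $M=\lfloor sm\rfloor+k$ and $N=\lfloor st\rfloor+k$. Following the method of [9], [10], we first show that

$$
\mathbb E\operatorname{tr}\bigl[(\mathbf X\mathbf X^T)^k\bigr]\le s^{-1}\,\mathbb E\operatorname{tr}\bigl[(\mathbf G\mathbf G^T)^k\bigr]. \tag{7}
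$$

Expand each trace as a sum of products of entries along closed walks $i_1,j_1,\dots,i_k,j_k,i_1$ that alternate between rows and columns. Group together walks that differ only by a relabeling of the rows and of the columns. Consider one group, whose walks visit $a\le k$ distinct rows and $b\le k$ distinct columns. If they use some entry exactly once, the group contributes zero to both expectations. Otherwise its contributions compare as follows.

- For $\mathbf X$, there are at most $m^at^b$ walks. Each is connected, so it uses at least $a+b-1$ distinct entries. Since $|\mathbb E\mathbf X_{ij}^d|\le s$ for $d\ge2$, the contribution is at most $s^{-1}(sm)^a(st)^b$.
- For $\mathbf G$, there are at least $(M-k+1)^a(N-k+1)^b\ge(sm)^a(st)^b$ walks. By (6), each contributes at least $1$.

Summing over the groups proves (7).

Now put $\nu=sn$. The claim is that $\mathbb P(\|\mathbf X\|^2\ge4\nu)\le ne^{-\nu/8000}$. This is trivial if $\nu<100$, since $n\ge2$. Otherwise take $k=\lfloor\nu/100\rfloor$ and $p=\lceil\nu/2\rceil+k$. Then $M+N\le2p$ and $k\le p\le0.52\,\nu$. As $\mathbf G$ has rank at most $p$, Jensen's inequality and Lemma 2 give

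$$
\mathbb E\operatorname{tr}\bigl[(\mathbf G\mathbf G^T)^k\bigr]\le p\,\bigl(\mathbb E\|\mathbf G\|^{2p}\bigr)^{k/p}\le2p^2(3.9\,\nu)^k.
$$

By Markov's inequality and (7),

$$
\mathbb P(\|\mathbf X\|^2\ge4\nu)\le\frac{2p^2}{s}\Bigl(\frac{39}{40}\Bigr)^k\le n^2e^{-\nu/4000}.
$$

The last step uses $2p^2/s\le2sn^2\le n^2/2$ and $(39/40)^k\le e^{-k/40}\le2e^{-\nu/4000}$. A probability is at most its square root, so the claim follows. ∎

## V. Conclusions and Future Work

We have derived the success condition of [3], over its full range, from linear algebra, elementary moment computations and Hoeffding's inequality. We did not optimize the constants, and we did not revisit the separate results of [3] on failure and outliers. Lemma 1 makes no use of the cluster structure, and the averaging estimates extend to any partition of the rows and columns. For more than two metrics, a natural next step is to find an explicit counterpart of the entrywise bound in (4).
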